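# Conditional Limits on Speeding Up Gradient Boosting Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Conventional Gradient Boosting Decision Tree (GBDT) training spends about $T\cdot n\cdot d$ operations on $T$ trees, $n$ instances and $d$ features. LightGBM and its successors try to reach the same accuracy with less work, by sampling instances and bundling features. We prove two worst-case limits on such methods.

The first concerns a single split. For bounded gradients, binary features and best gain at least $v$, sampling finds a nearly best split in time $\tilde O(d/v)$. Under the Online Matrix-Vector conjecture this is optimal for arbitrary node sets, when $d\le 1/v\le n$ are polynomially related. The bound allows any polynomial-time preprocessing and a small polynomial loss in gain.

The second concerns the whole training run. Consider any algorithm that is guaranteed to output a tree ensemble whose squared test loss is within a constant of conventional GBDT's. Its trees may have any size and need not resemble the greedy ones. Under the Strong Exponential Time Hypothesis it needs time $(Tn)^{1-o(1)}$. If it is polynomially faster than $Tnd$, it beats exhaustive search for cliques, which is believed to require fast matrix multiplication. Here $T,d\le n$ are powers of $n$ and the learning rate is constant. The hard instances use logarithmic depth, labels of $O(\log^2 n)$ bits, and a stratified rather than i.i.d. training sample.

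## 1 Introduction

GBDT [2] is a standard method for tabular data, and much effort has gone into making it fast [1, 3]. Ke et al. [1] traced its cost to the scan over all instances and all features that every tree requires. Their system, LightGBM, reduces the first factor by Gradient-based One-Side Sampling (GOSS) and the second by Exclusive Feature Bundling (EFB). They reported large speed-ups at nearly unchanged accuracy. They left open how best to sample, and whether features can also be bundled when they are dense.

Behind both questions is a broader one: how much of the cost $Tnd$ can any method remove while keeping the accuracy? It is not enough to show that the greedy trees are hard to reproduce. A fast method, like LightGBM itself, is free to build different trees. We give two lower bounds that leave it this freedom.

*Split finding.* We let an algorithm reorganize the data in any way before the gradients arrive, which covers every polynomial-time form of bundling. Under the Online Matrix-Vector (OMv) conjecture, it still cannot find a roughly best split polynomially faster than sampling does. This holds when the node is an arbitrary set of instances and $d$ is at most the required sample size. In particular, EFB has no counterpart with a polynomial saving on all dense data and all such nodes.

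*Accuracy-preserving training.* Our main theorem asks an algorithm only to match the test loss of GBDT with some tree ensemble. We build data on which $T$ rounds of GBDT search through nearly $Tnd$ candidate solutions of a constraint problem. When GBDT meets a solution, the solution leads it to a tree that predicts the labels. If the problem has no solution, no ensemble of size $O(n^3)$ predicts them at all. This gives a lower bound of $(Tn)^{1-o(1)}$ under the Strong Exponential Time Hypothesis (SETH), and of $(Tnd)^{1-o(1)}$ for combinatorial algorithms under the corresponding clique hypothesis. These are worst-case bounds for squared loss, logarithmic depth and high-precision labels. We do not obtain the full product $Tnd$ for algorithms that use fast matrix multiplication.

Sec. 2 fixes the model and reviews earlier work. Sec. 3 treats split finding, Sec. 4 treats training, and Sec. 5 concludes. Three lemmas are proved in the supplementary materials.

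## 2 Preliminaries

### 2.1 GBDT and Its Complexity

A split divides a node $O$, which is a set of rows, by thresholding one feature. Let its sides have $n_l,n_r$ rows and gradient sums $G_l,G_r$. Put

$$H=\frac{G_l^2}{n_l}+\frac{G_r^2}{n_r},\qquad V=\frac{H}{|O|},$$

with $0/0=0$. Then $V$ is the variance gain of [1, Definition 3.1]. Also $\sqrt H$ is the norm of the projection of the gradient vector onto the functions that are constant on each side.

*Conventional GBDT* uses squared loss and starts from $f_0=0$. It grows each tree level by level to depth $D$, as in [1, Alg. 1], choosing at every node a split of largest gain for the current residuals. Ties are broken arbitrarily. Each leaf predicts its mean residual, and $f_t$ is $f_{t-1}$ plus $\eta$ times the new tree. For $D=O(\log n)$, a run of $T$ iterations takes $\tilde O(Tnd)$ arithmetic operations, where $\tilde O$ hides logarithmic factors.

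We use three hypotheses, all for randomized algorithms.

- **OMv** [11]. Multiplying an $N\times N$ Boolean matrix by $N$ vectors that arrive one at a time needs time $N^{3-o(1)}$. We use the following consequence [11, Sec. 2]. Let $M$ be an $N_1\times N_2$ Boolean matrix, with $N_2=\Theta(N_1^c)$ for a fixed $c>0$. After polynomial preprocessing, no algorithm can decide whether a queried rectangle $U\times W$ contains a 1 in time $O((N_1N_2)^{1-\varepsilon})$, for any $\varepsilon>0$.
- **SETH** [12]. For every $\varepsilon>0$ there is an $s$ such that $s$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$.
- **Clique.** Cliques of fixed size $K$ in $N$-vertex graphs can be found in time about $N^{\omega K/3}$, where $\omega$ is the matrix multiplication exponent [13]. The combinatorial clique hypothesis says that time $O(N^{K-\varepsilon})$ is impossible without fast matrix multiplication [14]. This notion is informal, so our formal statement is a reduction.

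### 2.2 Related Work

Several methods refine GOSS, including minimal variance sampling [4] and weighted sampling [5]. MABSplit [6] samples adaptively. Our upper bound in Theorem 3.2(a) is a standard estimate of this kind, included to show tightness.

Earlier lower bounds for these tasks restrict how the data are accessed. They count examples examined for one split [7], memory in a data stream [8], or rounds of calls to a weak learner [9]. Backurs et al. [10] proved SETH lower bounds for kernel methods and neural networks at very high accuracy. To our knowledge, no earlier result bounds the time needed to match the accuracy of GBDT within a constant.

The closest ideas to Sec. 4 come from the hardness of learning. Koch et al. [15] turned the nearest codeword problem into a tree-learning problem by splitting bits into parities, and our labels are built in this way. Lemma 4.3 is a variant of the gap construction of Li et al. [16], amplified as in [17]. Lemma 4.4 uses a random restriction in the manner of [18]. We also use staircase functions [19], splitting of variables into lists [20], and isolation [21]. The new part is Lemma 4.5, which makes unmodified GBDT carry out the search and use its result at nearly the rate of its own running time.

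## 3 Split Finding

### 3.1 Problem Description

**Definition 3.1** *A split oracle preprocesses an $n\times d$ table of binary features in polynomial time. A query gives random access to a list $O$ of rows and to their gradients in $[-1,1]$, with the promise that the largest gain $V^*$ is at least $v$. The oracle has factor $F$ if, with probability at least $2/3$, it returns a split of gain at least $V^*/F$.*

The preprocessing includes EFB as a special case, and the query algorithm includes GOSS.

### 3.2 Theoretical Analysis

**Theorem 3.2** *(a) For every fixed $F>1$, sampling gives a split oracle with query time $\tilde O(d\min\{n,1/v\})$.*

*(b) Fix $0<\varepsilon<\varphi\le\psi\le1$, and let $d=\lceil n^\varphi\rceil$ and $v=n^{-\psi}$. Under the OMv conjecture, no split oracle has factor $n^{\varepsilon/4}$ and query time $O(n^{-\varepsilon}d/v)$. This holds even for gradients in $\{-1,0,1\}$.*

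*Proof:* (a) Sample $m$ rows of $O$ uniformly with replacement. For one side of a split, let $p$ be its fraction of $O$ and let $G$ be its gradient sum divided by $|O|$. Then $|G|\le p$. By Bernstein's inequality, with probability $2/3$ all $2d$ sides have

$$|\hat p-p|,\ |\hat G-G|\le\sqrt{p\kappa}+\kappa,\qquad \kappa=O(\log(2d)/m).$$

If $p\le16\kappa$, both $G/\sqrt p$ and $\hat G/\sqrt{\hat p}$ are $O(\sqrt\kappa)$. Otherwise $\hat p\ge p/2$ and $\hat p/p=1+O(\sqrt{\kappa/p})$, so the two ratios differ by $O(\sqrt\kappa)$. Hence $|\hat V^{1/2}-V^{1/2}|=O(\sqrt\kappa)$ for every split. Take $\kappa$ to be a small multiple of $v$, or scan $O$ if that is cheaper.

(b) Let $N=\lfloor n^\psi/3\rfloor$, $Q=\lceil n^{\varepsilon/3}\rceil$ and $d'=\lfloor n^\varphi/(4Q)\rfloor$. From an $N\times d'$ Boolean matrix $M$, form a table consisting of:

- the rows of $M$;
- $N$ zero rows;
- for each column $j$, $Q$ private rows whose only 1 is in column $j$.

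This table has at most $3N$ rows. Repeat every row $\lfloor n/3N\rfloor$ times, and pad with unused rows and zero columns. Repetition does not change $V$, so we compute without it.

To answer a query $U\times W$, make the following trial. Draw $i$ uniformly from $\{0,\dots,\lceil\log_2N\rceil+1\}$, and keep each row of $U$ with probability $2^{-i}$ to get $U'$. Let $O$ consist of $U'$, the zero rows, and the private rows of the columns outside $W$. Each row of $U'$ independently gets gradient $+1$ or $-1$, with probability $1/(2Q)$ each. All other gradients are 0.

By Bernstein's inequality, with probability $1-O(n^{-2})$ every side that contains $c$ rows of $U'$ has squared gradient sum $O((c/Q+1)\log^2n)$. The side $x_j=0$ always has at least $N$ rows. If $j\notin W$, the side $x_j=1$ has $c+Q$ rows. If $j\in W$ and column $j$ vanishes on $U'$, that side is empty. So every split has $H=O(\log^2 n/Q)$, except possibly those on a column of $W$ that has a 1 in $U'$.

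Suppose some column of $W$ has a 1 in $U$. With probability $\Omega(1/(Q\log n))$, exactly one of its 1s lies in $U'$, and that row has a nonzero gradient. This column then has $H\ge1$, so $V\ge1/(3N)\ge v$. An answer with factor $n^{\varepsilon/4}$ must be one of the exceptional columns, and we can check this in time $O(N)$.

Run $O(Q\log^2n)$ trials on independent copies of the oracle, stopping each at its time bound. This decides the query in time $\tilde O(n^{\varphi+\psi-2\varepsilon/3})=\tilde O(n^{-\varepsilon/3}Nd')$, which contradicts OMv. $\square$

Two remarks follow. (1) At $\psi=1$, a full scan is optimal up to $n^{o(1)}$, even for finding a split with a constant fraction of the best gain. (2) The hard splits are unbalanced. Their small side has about $n^{1-\psi}$ rows, so for $\psi\le1/2$ they still meet the $\sqrt n$ balance condition discussed in [1, Sec. 3.2].

## 4 Accuracy-Preserving Training

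Theorem 3.2 leaves open that a trainer could share work across trees, or do without good splits. We now allow both.

### 4.1 Problem Description

An *ensemble* is a sum of explicitly listed decision trees, with threshold splits and arbitrary real leaf values. Let $\mathcal L(f)$ be the expected squared loss of $f$ under a test distribution.

**Definition 4.1** *A trainer receives $T$, $D$, $\eta$ and random access to a training set. It may also draw labelled examples from the test distribution. It is accuracy-preserving if, with probability at least $2/3$, it outputs an ensemble $f$ with*

$$\mathcal L(f)\le\min_{t\le T}\mathcal L(f_t)+\eta/2$$

*for some run $f_0,\dots,f_T$ of conventional GBDT on the training set.*

Scoring GBDT at its best iteration follows the experiments in [1]. The size and depth of $f$ are limited only by the running time.

**Theorem 4.2** *Fix $\tau,\varphi,\eta\in(0,1]$, $\delta_0>0$ and $\rho\in[1,3]$. Suppose an accuracy-preserving trainer runs in time $O(n^\rho)$ on all instances with at most $n$ rows, at most $n^\varphi$ features, $T\le n^\tau$, $D\le\delta_0\log_2n$, learning rate $\eta$, and labels in $[-1,1]$ of $O(\log^2n)$ bits.*

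*(a) If $\rho<1+\tau$, then SETH is false.*

*(b) For every $\varepsilon>0$ there are arbitrarily large $K$ for which $K$-cliques in $N$-vertex graphs can be detected in randomized time*

$$O\big(N^{K(\rho/(1+\tau+\varphi)+\varepsilon)}\big).$$

*The reduction does not use fast matrix multiplication.*

We make three observations.

(1) Conventional GBDT has exponent $1+\tau+\varphi$. By (a), its dependence on $T$ and $n$ is optimal under SETH as $\varphi\to0$. By (b), any smaller exponent beats exhaustive clique search by a polynomial factor. For $\tau=\varphi=1$, any $\rho<\omega$ would improve on the exponent $\omega K/3$.

(2) The gap in accuracy is large. On the hard instances, GBDT reaches loss $(1-\eta)^2+o(1)$, which is $o(1)$ for $\eta=1$. The zero model has loss $1-o(1)$, and the reduction works for any trainer that improves on it by a constant.

(3) The theorem concerns guarantees over all inputs. It does not exclude the speed-ups observed in [1], or savings on sparse data. It also needs the output to be a tree ensemble, since Gaussian elimination can predict our labels with a different kind of model.

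### 4.2 Construction

**The constraint problem.** There are $K$ variables with domain $[N]$, where $N$ is a power of two. For each $s$-element set $e$ of variables there is a relation $R_e\subseteq[N]^e$. Let $k=\binom Ks$ be the number of constraints. The variables are partitioned into $X_A,X_B,X_C$, and either $s=2$ or $X_C=\emptyset$. Assignments to two parts are *compatible* if they satisfy all constraints inside those two parts. No constraint meets all three parts, so $(\alpha,\beta,\gamma)$ is a solution exactly when it is pairwise compatible.

**Lemma 4.3** *Fix $K$, $s$ and $r\ge1$. One can construct $O(N^{(s+1)r})$ symbols, divided into a constant number $m_1$ of groups, and a subspace $Z$ of the $\mathbb F_2$-vectors indexed by symbols, in time polynomial in $N^{(s+1)r}$. They have the following properties.*

1. *Every $z\in Z$ has the same parity $\pi(z)$ in all groups.*
2. *Each symbol is a list of statements, each about one variable. A solution satisfies exactly one symbol in each group, and the indicator of these symbols lies in $Z$.*
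3. *If there is no solution, every $z\in Z$ with $\pi(z)=1$ has weight at least $2^rm_1$.*

A partial assignment *agrees* with a symbol if it satisfies the statements about its own variables.

**Parameters.** Take a small $\delta\le\min\{\delta_0,\tau/2,\varphi/2\}$, and let $r=\lceil\log_2(320/\delta)\rceil$. For a large constant $L$, set $n=N^L$ and

$$|X_A|=\lfloor(\tau-\delta)L\rfloor,\qquad|X_B|=\lfloor(1-\delta)L\rfloor,\qquad|X_C|\in\{0,\lfloor(\varphi-\delta)L\rfloor\}.$$

Further, let

$$w=\Big\lfloor\frac{\delta\log_2n}{16m_1}\Big\rfloor,\quad m=2wm_1,\quad h=2^rwm_1,\quad\Lambda=k+2+m,\quad D=\Lambda+2,\quad T=\lfloor n^\tau\rfloor.$$

For large $N$ we have $h\ge10\log_2n$, $4^\Lambda\le n^{\delta/2}$ and $D\le\delta_0\log_2n$.

**The payload distribution.** Give each symbol $w$ bits, called its *letters*. Draw all letters and a bit $y$ uniformly, subject to this condition: for every $z\in Z$, the letters of the symbols in the support of $z$ sum to $\pi(z)y$. Then replace each letter by two uniformly random bits with that sum. These bits are the *payload features*. We write them and $y$ as signs $\pm1$.

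Each symbol now has $2w$ features, so the payload features form $m$ groups. A solution selects one *honest* feature from each group, and the product of these features $x_1,\dots,x_m$ is $y$.

Let $d_0$ be the number of payload features. Since $r$ does not depend on $L$, we can choose $L$ so large that $d_0\le n^{\delta/8}$ and $N^s\le n^{\delta/8}$. We can also ensure that sampling from this distribution, or solving a linear system on $Z$, takes time $O(n^\delta)$.

Call a leaf *short* if its path tests features of fewer than $h$ letters. Call it *revealing* if it is short and, for some $z\in Z$ with $\pi(z)=1$, these letters include all letters of the symbols in the support of $z$. By Lemma 4.3, a revealing leaf can exist only if there is a solution.

**Lemma 4.4** *Let an ensemble have $S$ leaves, none of them revealing. For any fixed values of the other features, its squared loss under the payload distribution is at least $1-S(3/4)^h$.*

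**Blocks and features.** Let $A,B,C$ be lists of distinct assignments to $X_A,X_B,X_C$. The training set is a union of *blocks*. A block has one row for each value of $(p_1,q_1,\dots,p_\Lambda,q_\Lambda)\in\{\pm1\}^{2\Lambda}$.

One numerical feature, the *position*, is constant on each block. Every other feature is binary and belongs to a *level* $\ell\in\{1,\dots,\Lambda\}$. A feature of level $\ell$ is *on* for a block if it equals $p_\ell$ there, and *off* if it equals $q_\ell$.

Each $\beta\in B$ and each $\gamma\in C$ has one block, at position 1. The $i$-th element $\alpha$ of $A$ has a *first* and a *second guide block* at position $2i$, and copies of both at position $2i+1$. We call all these the *control blocks*. The table shows when a feature is on for them. In all other cases it is off.

| Level | Features | Guide blocks of $\alpha$ | Block $\beta$ | Block $\gamma$ |
|---|---|---|---|---|
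| $1,\dots,k$, one per constraint $e$ | each assignment $b$ to $e\cap X_A$ | both, if $\alpha$ extends $b$ | unless $e\subseteq X_A\cup X_B$ and $(b,\beta)$ violates $R_e$ | always |
| $k+1$ | each $\gamma'\in C$ | both, if $\alpha,\gamma'$ are compatible | if $\beta,\gamma'$ are compatible | if $\gamma=\gamma'$ |
| $k+2$ | one *gate* | first only | always | always |
| $k+3,\dots,\Lambda$, one per group | the payload features of the group | first only, if $\alpha$ agrees | if $\beta$ agrees | if $\gamma$ agrees |
| each level $\ge k+1$ | one *default* | both | never | never |

**Labels.** Let $\Pi_\ell=p_1\cdots p_\ell$, with $\Pi_0=1$, and let $\mu_\ell=n^{-3(\Lambda+1-\ell)}$. The labels are

$$y_{\rm guide}=\pm\sum_{\ell=0}^{\Lambda}\mu_\ell\Pi_\ell,\qquad y_\beta=\frac{\mu_{k+1}}{n^2}\Pi_{k+1}+2\sum_{\ell=k+2}^\Lambda\mu_\ell\Pi_\ell,\qquad y_\gamma=2\sum_{\ell=k+3}^\Lambda\mu_\ell\Pi_\ell .$$

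The guide sign is $+$ at position $2i$ and $-$ at position $2i+1$.

**Payload blocks.** A point of the payload distribution defines a block at position 0. Its payload features and its label are those of the point, and all other binary features are off.

The payload distribution is uniform on a vector space over $\mathbb F_2$. Draw $t_0=m+\lceil\log_2d_0\rceil+3$ independent points from it, and form their $2^{t_0}$ subset sums. Shift this list by each of $\lfloor n/(2^{t_0+1}4^\Lambda)\rfloor$ further independent points. Include a block for every resulting point.

There are between $n/4$ and $n/2$ payload rows, at most $6n^{1-\delta/2}$ control rows, and at most $n^\varphi$ features.

**The test distribution.** Pick a training row uniformly. If it is a payload row, redraw its payload features and label from the payload distribution. The training set is thus a stratified, unbiased sample of the test distribution.

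### 4.3 Theoretical Analysis

The labels of the control blocks are staircases. A split on a feature that is on for a block exposes the next, much larger, term of that block's label. The root split activates one $\alpha$, and the next $k$ levels expose exactly the $\beta$ compatible with it. At level $k+1$, the ordinary scan over rows and features tests all pairs $(\beta,\gamma)$ at once. If it finds a solution, the three blocks involved steer the tree to the honest features.

**Lemma 4.5** *Suppose $A\times B\times C$ contains exactly one solution. With probability at least $1/2$ over the payload blocks, every run of conventional GBDT has an iteration $t\le T$ with $\mathcal L(f_t)\le(1-\eta)^2+o(1)$.*

*Proof of Theorem 4.2:* Form each of $A,B,C$ by keeping every assignment to its part with probability $2^{-i}$. For each list, draw $i$ independently and uniformly from $\{0,\dots,\log_2n+1\}$.

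Suppose the problem has a solution. With probability $\Omega(1/\log n)$, exactly one $\alpha$ that extends to a solution is kept. The same holds for $\beta$ given $\alpha$, and then for $\gamma$. So with probability $\Omega(1/\log^3n)$ exactly one solution remains.

Run the trainer on the instance, stopping it at its time bound. Compute table entries and test examples when it asks for them. Accept if some output leaf is revealing, which is checked by Gaussian elimination. The total time is $\tilde O(n^{\rho+\delta})$.

If there is no solution, we never accept. If there is one, Lemma 4.5 shows that with probability $\Omega(1/\log^3n)$ the output satisfies

$$\mathcal L(f)\le(1-\eta)^2+\eta/2+o(1)\le1-\eta/2+o(1).$$

The output has $O(n^3)$ leaves, $(3/4)^h\le n^{-4}$, and the payload has test mass $1-o(1)$. So Lemma 4.4 forces a revealing leaf. Repeating $O(\log^4n)$ times decides the constraint problem in time $\tilde O(N^{L(\rho+\delta)})$.

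(a) Take $X_C=\emptyset$, so that $K\ge(1+\tau-3\delta)L$. Divide the $\nu$ variables of an $s$-CNF formula into $K$ nearly equal sets, and regard each set as one variable with $N=2^{\lceil\nu/K\rceil}$. Every clause involves at most $s$ of them. The running time is

$$2^{\nu(\rho+\delta)/(1+\tau-3\delta)}\,\mathrm{poly}(\nu).$$

If $\rho<1+\tau$, a small $\delta$ that does not depend on $s$ makes the coefficient of $\nu$ less than 1.

(b) Take $s=2$, let every relation be adjacency, and let $|X_C|=\lfloor(\varphi-\delta)L\rfloor$. Then $K\ge(1+\tau+\varphi-4\delta)L$, and a small $\delta$ gives the claim. $\square$

## 5 Conclusion

We have given two conditional, worst-case limits on accelerating GBDT. For one split of an arbitrary node, in the range of Theorem 3.2, preprocessing cannot improve polynomially on sampling. For a whole run, under the conditions of Theorem 4.2, matching the accuracy of GBDT costs about $Tn$ under SETH, and about $Tnd$ unless it speeds up clique search. It remains open whether fast matrix multiplication can lower the cost of training. It is also open whether the training bound holds for i.i.d. samples, binary labels or constant depth.

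# Supplementary Materials

## 1 Proof of Lemma 4.3

**The case $r=1$.** Let $J=K(2sk^2)^2$. Take a prime field $\mathbb F$ whose size is within a constant factor above $\max\{J,N^{1/K}\}$. Identify $[N]$ with distinct polynomials of degree less than $K$ over $\mathbb F$. Let $\chi_1,\dots,\chi_J$ be evaluation at $J$ distinct points. Two different elements of $[N]$ collide under fewer than $K$ of these maps.

There is one group for each index $j\le J$ and constraint $e$, so $m_1=Jk$. The symbols of group $(j,e)$ are the pairs $(u,a)\in\mathbb F^K\times R_e$ with $u_i=\chi_j(a_i)$ for all $i\in e$. Such a symbol states that each variable $i$ has image $u_i$ under $\chi_j$, and that each variable $i\in e$ equals $a_i$. There are $O(N^{s+1})$ symbols.

All marginals below are taken modulo 2. Let $Z$ consist of the vectors $z$ such that:

- the marginal of $z$ on $u$ in group $(j,e)$ is a set $U_j$ that does not depend on $e$;
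- the marginal of $z$ on $a$ in group $(j,e)$ is a set $W_e$ that does not depend on $j$.

These conditions are linear. Marginals preserve parity, which gives property 1. Property 2 follows from the definition of the symbols.

For property 3, suppose $\pi(z)=1$ and $z$ has weight less than $2Jk$. Each $|U_j|$ is odd, and the groups with index $j$ have total weight at least $k|U_j|$. So fewer than $J/2$ indices have $|U_j|\ge3$.

Similarly $J|W_e|<2Jk$, so the tuples in all the sets $W_e$ use at most $2sk^2$ values of $[N]$. Fewer than $J/2$ of the maps $\chi_j$ fail to be injective on these values. Hence some $j$ has $U_j=\{u\}$ and $\chi_j$ injective on them.

For each $e$, the image of $W_e$ under $\chi_j$, counted modulo 2, equals the restriction of $U_j$ to $e$. This is a single point. By injectivity, $W_e$ is a single tuple $a^e\in R_e$, and $\chi_j(a^e_i)=u_i$. By injectivity again, $a^e_i$ is the same for all $e$ containing $i$. These common values form a solution.

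**Larger $r$.** Let $Z'$ be the space for $r-1$ and let $Z_1$ be the space above. New symbols and groups are pairs of old ones, with their statements concatenated. A matrix $z$ lies in $Z$ if every row lies in $Z_1$ and the vector of the rows' values of $\pi$ lies in $Z'$.

The parity of $z$ in every group is the value of $\pi$ on that vector. A solution gives the product of its two indicators. If there is no solution and $\pi(z)=1$, then $z$ has at least $(2Jk)^{r-1}$ rows with $\pi=1$, each of weight at least $2Jk$. Since there are $(Jk)^r$ groups, property 3 follows. $\square$

## 2 Proof of Lemma 4.4

Generate the payload features in two stages. First, for every letter, pick one of its two features at random and give it a uniform sign. Second, draw the letters and $y$, independently of the first stage. This determines the remaining features.

Consider a leaf that is not short. For each letter on its path, the first stage violates a test with probability at least $1/4$, independently across letters. So with probability at least $1-S(3/4)^h$, the first stage makes all such leaves unreachable. Condition on such an outcome.

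The indicator of each remaining leaf is a function of the letters on its path. The leaf is not revealing, so no parity of these letters is identically equal to $y$. The letters and $y$ are uniform on a vector space, and therefore these letters are independent of $y$. Also $y$ is uniform, because $\pi(0)=0$. Thus $\mathbb E[yf]=0$, and $\mathbb E(y-f)^2=1+\mathbb Ef^2\ge1$. $\square$

## 3 Proof of Lemma 4.5

Let $(\alpha^*,\beta^*,\gamma^*)$ be the solution, and let $x_1,\dots,x_m$ be its honest features in order of level. We take $n$ large.

**Step 1: the payload stays hidden.** Let $x$ be any payload feature, and consider the nonempty products of distinct members of $\{x_1,\dots,x_m,x,y\}$. Such a product is constant under the payload distribution only if, for some $z\in Z$, it consists of all $2w$ features of the symbols in the support of $z$, together with $y$ when $\pi(z)=1$. It therefore cannot contain exactly one feature that is not honest. By Lemma 4.3(1), it must be $yx_1\cdots x_m$.

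Every other such product is balanced on each shifted list of subset sums, unless it equals 1 on all $t_0$ generators. That has probability $2^{-t_0}$, and there are at most $2^{m+2}d_0$ products. So with probability at least $1/2$ all of them are balanced. Assume this from now on.

Consider a node whose path uses $x_1,\dots,x_j$ and no other payload features, where $0\le j\le m$. Then:

- **(P1)** Every other payload feature is balanced on the payload rows of the node.
- **(P2)** The payload labels sum to zero on both sides of every split, unless $j=m$, or $j=m-1$ and the split is on $x_m$.

**Step 2: the invariant and the root.** We show that the following holds until $\alpha^*$ is selected. The residual of every guide block of $\alpha$ is its label times a factor $\theta_\alpha\in[0,1]$, with $\theta_{\alpha^*}=1$. All other residuals equal the labels. The model is zero on all payload test rows.

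The two copies of a guide block have the same binary features and opposite residuals. So they cancel under every binary split while they are in the same node.

At the root, the $\beta$-blocks, $\gamma$-blocks and payload rows also sum to zero on both sides of every split. Hence $H>0$ only for thresholds that separate the two positions of some $\alpha$. For such a threshold,

$$H=(2\cdot4^\Lambda\mu_0\theta_\alpha)^2\,(1/n_l+1/n_r).$$

The last factor lies in $[4/n,2]$. Comparing with $\alpha^*$, the selected $\alpha$ has $\theta:=\theta_\alpha\ge n^{-1/2}$.

The left child contains the positive guide blocks of $\alpha$, all $\beta$- and $\gamma$-blocks, and the payload. The right child contains the negative guide blocks of $\alpha$. Every other guide block stays with its copy.

**Step 3: the levels are used in order.** Consider a node reached from a child of the root by one feature of each level $1,\dots,\ell-1$, where $\ell\le\Lambda$. Suppose its path is as in Step 1 and no exception in (P2) applies. Every control block present has the same number $b$ of rows in the node. Call such a block *live* if all these $\ell-1$ features are on for it. On all live blocks, $\Pi_{\ell-1}$ equals the same sign $\sigma$.

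A feature of level $\ell$ splits the node into equal halves, by construction and (P1). So $H$ increases with the absolute difference of the two gradient sums. Only the term $\Pi_\ell$ contributes to this difference, and only on live blocks for which the feature is on. The difference therefore equals $\sigma b\mu_\ell$ times the feature's *score*, defined as the sum of the coefficients of $\mu_\ell\Pi_\ell$ over those blocks.

In each case below, some score has absolute value at least $\theta$, which gives $H\ge\mu_\ell^2/n^2$.

Under a split on any other feature, $p_\ell$ stays uniform and independent of the other bits within each block and side. All terms from $\Pi_\ell$ onward then average to zero. Both sides have mean at most $4\mu_{\ell-1}$ in absolute value, so $H\le16n\mu_{\ell-1}^2<\mu_\ell^2/n^2$.

Thus GBDT chooses a feature of level $\ell$ with the largest absolute score.

**Step 4: a separation fact.** Suppose the residual on a node is $c\mathbf 1_G+g'$, with $c\ne0$. Suppose that under every split both side means of $g'$ are less than $|c|/(8n)$ in absolute value. If some split separates $G$ from the other rows, then every best split does.

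Indeed, for $c\mathbf 1_G$ alone, a separating split has $H=c^2|G|$. Any other split has a mixed side, so it has $H\le c^2(|G|-1/2)$. The values of $\sqrt H$ differ by at least $|c|/(4\sqrt n)$. Adding $g'$ changes each of them by less than half of this.

**Step 5: a tree with $\alpha\ne\alpha^*$.** We apply Step 3 in the left subtree.

- At each level $\ell\le k$, the feature that $\alpha$ extends has score $2\theta$, and the others have score 0. After these levels, the live $\beta$-blocks are exactly those compatible with $\alpha$.
- At level $k+1$, the default has score $2\theta$. A feature $\gamma$ compatible with $\alpha$ has score $2\theta+n^{-2}\#\{\beta\in B:(\alpha,\beta,\gamma)\text{ is a solution}\}$. Any other feature has score at most $1/n<2\theta$. Here all the counts are zero. So both guide blocks of $\alpha$ stay live, and no $\beta$-block does.
- At level $k+2$, the default has score $2\theta$ and the gate has score $\theta$. After the default is chosen, no $\gamma$-block is live.
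- At each later level, the default has score $2\theta$ and every other feature has score at most $\theta$.

One split remains. In each node, the guide rows $G$ of $\alpha$ have a common residual $c$, with $|c|\ge\mu_\Lambda/(2\sqrt n)$.

We claim that the rest of the residual has side means at most $4\mu_{\Lambda-1}$ in absolute value under every split. The payload contributes zero by (P2). Each $\beta$- or $\gamma$-block has at least two bits $p_\ell$ still free, so its term $\Pi_\Lambda$ averages to zero. The guide blocks of any $\alpha'\ne\alpha$ cancel under binary splits. Under position splits they have a free bit $p_\ell$ with $\ell\le k$, so their term $\Pi_\Lambda$ also averages to zero.

A position threshold separates $G$ from the other rows, so by Step 4 the last split does so. The leaf $G$ has value $c$, and the other leaf has value 0. By (P1), this split does not use a payload feature. Payload test rows therefore follow payload training rows into leaves of value 0.

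The right subtree behaves in the same way, with opposite signs and with only guide blocks present. So the tree multiplies $\theta_\alpha$ by $1-\eta$ and preserves the invariant.

Each $\alpha\neq\alpha^*$ can be selected only while $\theta_\alpha\ge n^{-1/2}$, and hence at most $1+(\ln n)/\eta$ times. Since $|A|\le n^{\tau-\delta}$, the root selects $\alpha^*$ within $T$ iterations.

**Step 6: the tree for $\alpha^*$.** Now $\theta=1$. In the left subtree, the first $k$ levels are as before.

- At level $k+1$, the unique largest score is $2+n^{-2}$, attained by $\gamma^*$. Among the $\beta$- and $\gamma$-blocks, only $\beta^*$ and $\gamma^*$ stay live.
- At level $k+2$, the gate has score 3 and the default has score 2. Apart from cancelling copies, the live blocks are then the first guide block of $\alpha^*$ and the blocks $\beta^*$ and $\gamma^*$.
- At levels $k+3,\dots,\Lambda-1$, the honest feature is the only one that is on for all three blocks. Its score is 5, and every other score is at most 4.

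At level $\Lambda$, the feature $x_m$ separates the payload rows by label, so it has $H\ge1/n$. By (P2), every other split has $H\le16n\mu_\Lambda^2=16n^{-5}$. So $x_m$ is chosen.

In each resulting node, the payload rows have a common residual $\pm1$. All other residuals are at most $4n^{-3}$ in absolute value. A position threshold separates the payload, so by Step 4 the last split does so. That split does not use a payload feature, since the honest ones are constant on the node and the others are balanced by (P1).

The tree therefore outputs $x_1\cdots x_m=y$ on every payload test row, and the model predicts $\eta y$ there. The control rows have residuals $O(n^{-3})$. The test loss is at most $(1-\eta)^2+o(1)$. $\square$
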